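\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\leak}{\operatorname{leak}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\ms}{\mathsf{s}}
\newcommand{\1}{\mathbf{1}}

\title{Iterative Proportional Markovian Fitting Repairs\\ Multimodal Marginals in Polynomially Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Practical Schr\"odinger Bridge solvers alternate between fitting a forward and a backward process. This procedure, Iterative Proportional Markovian Fitting (IPMF), is used because it corrects wrong marginals. For data of radius $R$ and volatility $\epsilon$, however, the known guarantee needs a number of steps exponential in $R^2/\epsilon$, and no contraction estimate can do better when the data have separated modes. We prove that IPMF nevertheless corrects the marginals in polynomially many steps. From any starting coupling and in any dimension, the marginal error after $k$ steps is at most $P/k$. Here $P$ is polynomial in $R^2/\epsilon$, in the inverse weight of the lightest mode and in the inverse isoperimetric constant of the individual modes. Learning errors of size $\delta$ per step raise the marginal error by at most a polynomial multiple of $\sqrt{\delta\log(1/\delta)}$, however long the procedure runs. The rate $1/k$ and the exponent $1/2$ are optimal. The dependence on the weights cannot be removed: with many light modes, IPMF can be exponentially slower than Sinkhorn's algorithm.
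\end{abstract}

\section{Introduction}

A Schr\"odinger Bridge (SB) solver for unpaired translation must produce outputs that follow the target distribution and remain related to the inputs. \textbf{Iterative Proportional Fitting} (IPF), or Sinkhorn's algorithm, works on the first requirement \cite{dsb}. \textbf{Iterative Markovian Fitting} (IMF) works on the second and leaves the marginals as they are \cite{shi,pel,asbm}. In particular, IMF never removes a marginal error caused by imperfect training. Implementations therefore reverse the direction of time at every iteration.

Kholkin et al.\ \cite{ipmf} observed that each reversal inserts an IPF step, and named the result \textbf{Iterative Proportional Markovian Fitting} (IPMF). They proposed starting it from couplings with wrong marginals, such as the identity or the output of an image editor. They also suggested it as a remedy for error accumulation in rectified flows \cite{rf}. Both uses depend on how quickly IPMF repairs a marginal.

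For bounded supports, \cite{ipmf} prove that the marginal error contracts by a Doeblin factor. This factor is exponentially close to one in $R^2/\epsilon$, a quantity in the thousands for images. For multimodal data the true contraction factor can be just as bad, because a bridge rarely jumps between modes. Sinkhorn's algorithm has the same defect and is still fast \cite{awr,dgk,leger}: its potentials add up the corrections made in successive steps. In IPMF, a Markovian projection rebuilds the coupling between every two corrections, so this argument is unavailable. We show that the projection can indeed erase the corrections, but only by using many light modes. \textbf{Our contributions}:

\begin{enumerate}[leftmargin=*]
\item \textbf{Polynomial repair.} For mixtures of well-connected modes, the marginal error of IPMF is $O(1/k)$ with a polynomial, dimension-free constant (Theorem~\ref{thm:rate}). No connection between the modes is assumed. At the same rate, IPMF finds a bridge mixture that is also nearly Markovian (Theorem~\ref{thm:markov}).
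\item \textbf{Learning errors.} Polynomially small training errors suffice to keep the marginal error small forever (Theorem~\ref{thm:errors}).
\item \textbf{Lower bounds.} Two modes already force the rate $1/k$ and a square-root response to errors (Theorem~\ref{thm:two}). There are also marginals on which IPMF needs $e^{c/\epsilon}$ steps while IPF needs $O(1/\epsilon)$ (Theorem~\ref{thm:many}).
\end{enumerate}

\textbf{Notations.} The marginals $p_0,p_1$ are supported in the closed ball $\B\subset\mathbb R^D$ of radius $R\ge\sqrt\epsilon$ centred at $0$. They need not have densities. A coupling $\pi$ is a probability measure on $\B\times\B$, with marginals $\pi_0,\pi_1$. We write $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $\mu(f)=\int f\,d\mu$. The time set $\cT$ is either $[0,1]$ or a grid $0=t_0<\dots<t_{N+1}=1$ with $N\ge1$. The letters $c,C$ denote positive absolute constants.

\section{Background}

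\subsection{Reciprocal and Markovian projections}\label{sec:proj}

For a coupling $\pi$, let $T^\pi$ be the process on $\cT$ that joins $(X_0,X_1)\sim\pi$ by a Brownian bridge with volatility $\epsilon$. Such bridge mixtures form the reciprocal class. The SB is the Markovian member of this class with marginals $p_0,p_1$ \cite{shi,asbm}.

Let $M^\pi$ be the Markovian projection of $T^\pi$. On a grid, it is the Markov chain whose consecutive pairs have the same laws as under $T^\pi$. In continuous time, it is the diffusion
\[
dX_t=\frac{m_t(X_t)-X_t}{1-t}\,dt+\sqrt\epsilon\,dW_t,\qquad X_0\sim\pi_0,\qquad m_t(x)=\E_{T^\pi}[X_1\mid X_t=x].
\]
We use two standard facts \cite{shi,pel,asbm}. The process $M^\pi$ has the same one-time marginals as $T^\pi$, and the same construction carried out backward in time gives the same process.\footnote{Endpoint densities are not needed. After the change of variables in Appendix~\ref{app:imf} the drift is bounded, so the first fact follows from Gy\"ongy's theorem \cite{gyongy} and uniqueness in law. The laws at interior times are Gaussian mixtures, so the second follows from time reversal \cite{hp} on compact subintervals of $(0,1)$.}
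The IMF step maps $\pi$ to the endpoint law $\bar\pi$ of $M^\pi$.

The forward and backward representations can be started at any point of $\B$. On a grid, we fix for this purpose arbitrary versions of the conditional laws of $\pi$, supported in $\B$. The laws of the final points define the \emph{forward} and \emph{backward kernels} of $\bar\pi$.

\subsection{Iterative Proportional Markovian Fitting (IPMF)}

The starting coupling $\pi^0$ is arbitrary subject to $\pi^0_0=p_0$. Let $K_k$ be the backward kernel of $\bar\pi^k$ for even $k$, and its forward kernel for odd $k$. Set
\[
\hat\pi^{k+1}=p_1(dx_1)K_k(x_1,dx_0)\quad(k\text{ even}),\qquad
\hat\pi^{k+1}=p_0(dx_0)K_k(x_0,dx_1)\quad(k\text{ odd}).
\]
\textbf{Exact IPMF} takes $\pi^{k+1}=\hat\pi^{k+1}$. In the notation of \cite{ipmf}, $\pi^k$ is the endpoint law of $q^{2k}$.

A \textbf{$\delta$-inexact run} is any sequence of couplings with $\TV(\pi^{k+1},\hat\pi^{k+1})\le\delta$ such that $\pi^k_0=p_0$ for even $k$ and $\pi^k_1=p_1$ for odd $k$. The last condition says that simulation starts from data. The errors may be adversarial. In continuous time, it suffices that outputs are clipped to $\B$ and that the learned drift has integrated mean square error at most $4\epsilon\delta^2$ along the exact update. This follows from Girsanov's theorem and Pinsker's inequality.

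The \textbf{marginal error} is
\[
\eta_k=\TV(\pi^k_0,p_0)+\TV(\pi^k_1,p_1).
\]
One of the two terms always vanishes.

\section{Marginal Matching by IPMF}

We describe the data in \S\ref{sec:modes} and state the results in \S\ref{sec:main}. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Multimodal marginals}\label{sec:modes}

The time set enters through three numbers:
\[
L=\min_{t\in\cT\cap(0,1)}\frac{4R^2}{\epsilon t(1-t)},\qquad
J=\begin{cases}2\lceil4R^2/\epsilon\rceil&\text{in continuous time},\\ N+1&\text{on a grid},\end{cases}\qquad
r=\tfrac12\sqrt{\epsilon s_*}.
\]
Here $s_*$ is the largest $s\in[0,\epsilon/(16R^2)]$ such that $\frac s{1+s}$ and $\frac1{1+s}$ belong to $\cT$. In continuous time, $L=16R^2/\epsilon$ and $r=\epsilon/(8R)$. On a uniform grid with $N\ge16R^2/\epsilon$, we have $r\ge\epsilon/(16R)$. On a coarse grid, $r=0$.

For $h\in(0,1]$, call a probability measure $\rho$ on $\B$ an \textbf{$h$-mode} if
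\[
\rho\big(\B\setminus(S\cup S')\big)\ge h\min\{\rho(S),\rho(S')\}
\]
for all Borel sets $S,S'$ such that $|x-x'|>r$ whenever $x\in S$, $x'\in S'$.

\medskip
\noindent\textbf{Assumption.} \emph{Each of $p_0,p_1$ is a finite mixture $\sum_iw_i\rho_i$ of $h$-modes with weights $w_i\ge w>0$.}
\medskip

The modes may overlap or lie far apart. The assumption covers the following cases.
\begin{itemize}[leftmargin=*]
\item \emph{Empirical measures}, for every time set. A point mass is a $1$-mode.
\item \emph{Mixtures of log-concave measures on $\B$}, if $r>0$. For a log-concave measure whose support has diameter at most $2R$, the displayed inequality holds with $h=r/R$ \cite{ls}.
\item \emph{Any measure giving mass at least $w$ to each open ball of radius $r/4>0$ centred in its support.} The Voronoi cells of a maximal $r/2$-separated subset of the support are $1$-modes of mass at least $w$. If balls of radius $u$ have mass at least of order $u^d$, then $1/w$ is of order $r^{-d}$.
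\end{itemize}

\subsection{Theoretical convergence analysis}\label{sec:main}

Let $n_0,n_1$ be the numbers of distinct subset sums of the weights of $p_0$ and of $p_1$. Put
\[
\cK=\frac1{hw^2}\max\Big\{\frac1h,\frac Jw\Big\}^2 .
\]
The three theorems below hold under the Assumption, in discrete and in continuous time, from every starting coupling.

\begin{theorem}[Polynomial repair of the marginals]\label{thm:rate}
Exact IPMF satisfies, for all $k\ge1$,
\[
\eta_k\le\frac Pk,\qquad P=C\min\Big\{\cK^2(L+\log\cK)^2,\ \frac{n_0n_1L}{h^2}\Big\}.
\]
\end{theorem}

In continuous time this gives the following values. None depends on $D$.
\begin{center}
\begin{tabular}{ll}
\toprule
Marginals & $P$\\
\midrule
empirical measures of $n$ points & $O(n^2R^2/\epsilon)$\\
$n$ log-concave modes with equal weights & $O\big(n^2(R^2/\epsilon)^3\big)$\\
log-concave modes with arbitrary weights $\ge w$ & $\widetilde O\big((R^2/(\epsilon w))^8\big)$\\
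\bottomrule
\end{tabular}
\end{center}

The SB is reciprocal, Markovian and has the right marginals. Each $T^{\pi^k}$ has the first property exactly, and the other two are approached together.

\begin{theorem}[Approximate fixed point]\label{thm:markov}
For exact IPMF and every $n\ge1$, there is $k\in[n,2n)$ with
\[
\eta_k\le\frac Pn,\qquad \KL\big(T^{\pi^k}\,\big\|\,M^{\pi^k}\big)\le\frac{2L(1+P)}n .
\]
\end{theorem}

\begin{theorem}[Inexact IPMF]\label{thm:errors}
Let $0<\delta\le1$. Every $\delta$-inexact run satisfies
\[
\eta_k\le\eta_j+C\cK\sqrt{\delta\log(3/\delta)}\qquad\text{for all }k\ge j\ge0 .
\]
\end{theorem}

For comparison, Doeblin's argument gives $\eta_k\le(1-e^{-L})^k+e^L\delta$. That bound says nothing unless $\delta<e^{-L}$.

\begin{proof}[Proof idea]
The marginal error can stall only if the coupling nearly splits along a cut $(A,B)$, meaning that $X_0\in A$ and $X_1\in B$ are almost the same event. The noise forces $A$ and $B$ to be close to unions of modes. A Markovian projection cannot create such a cut unless it was already present, so the cut stays in place throughout the stall. The \emph{net} flow across a fixed cut is determined by the marginals, and so it survives the IMF step. If $p_0(A)\ne p_1(B)$, the IPF steps change this flow geometrically. A flow of size $e^{-L}$ therefore becomes visible in time polynomial in $L$. Learning errors do not add up during a stall, because the masses of $A$ and $B$ stay near fixed sums of weights. Moving to another cut dissipates more than these errors can gain.
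\end{proof}

\textbf{Related works and our novelty.} The closest result is \cite[Theorem 3.3]{ipmf}, which proves weak convergence for bounded supports through the Doeblin estimate. Rates for IMF are known on finite spaces \cite{sk}, and for strongly or weakly log-concave marginals over a long time horizon \cite{gcd}. Both works assume exact marginals from the start. Error accumulation is studied in a Gaussian model in \cite{flow}. For IPF alone, sublinear bounds with polynomial constants are given in \cite{awr,dgk,leger,gn}, and polynomial contraction rates under regularity assumptions in \cite{cdv}. Its plateaus at small $\epsilon$ are described in \cite{wang}. These analyses use the fact that all iterates are rescalings of one kernel, which fails for IPMF. To our knowledge, no polynomial bound for IPMF on multimodal data was known.

We borrow several tools. Lemma~\ref{lem:mode} is the overlap and isoperimetry argument of Lov\'asz and Simonovits \cite{ls}, whose concave curves also underlie Appendix~\ref{app:sweep}. The level sets in Appendix~\ref{app:trace} are a deterministic selection from the evolving sets of Morris and Peres \cite{mp}. The area computation in Appendix~\ref{app:sweep} is a weighted form of Mamikon's sweeping tangent theorem \cite{am}. The Pythagorean identity in Appendix~\ref{app:markov} is from \cite{shi,asbm}. The new ingredients are the persistence of cuts (Lemma~\ref{lem:persist}), potentials that exploit the modes of both marginals at once, and the construction in Theorem~\ref{thm:many}.

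\section{Illustrations and Lower Bounds}

\subsection{Two modes}

\begin{theorem}\label{thm:two}
Let $D=1$ and $\alpha=R^2/\epsilon$, and let $\cT$ be any time set.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every integer $k\ge\alpha$, there are marginals on $\{-R,R\}$ with all weights at least $1/4$, and a starting coupling, such that exact IPMF has $\eta_k\ge\alpha/(4k)-e^{-\alpha}$.
\item Let $p_0=p_1$ be uniform on $\{-R,R\}$, and let $4e^{-2\alpha}\le\delta\le1/4$. There is a $\delta$-inexact run that starts at the SB and has $\sup_k\eta_k\ge\sqrt\delta/4$.
\end{enumerate}
\end{theorem}

Thus, for two atoms, the bound $CR^2/(\epsilon k)$ of Theorem~\ref{thm:rate} is sharp over an exponentially long range of $k$. Moreover, any version of Theorem~\ref{thm:errors} with a power of $\delta$ above $1/2$ needs a constant exponential in $R^2/\epsilon$.

\subsection{Many light modes}

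The sublinear bounds for IPF need only bounded supports. No such bound holds for IPMF.

\begin{theorem}[IMF steps can slow IPF down exponentially]\label{thm:many}
Let $\cT=\{0,\frac12,1\}$ and $R=2$. There is $c>0$ with the following property. For every large $n$, there are finitely supported marginals in dimension at most $n^2$, with all weights at least $n^{-8}$, and a starting coupling, such that for $\epsilon=c/\log n$ exact IPMF satisfies
\[
\eta_k\ge1/4\qquad\text{for all }k\le n-2=e^{c/\epsilon}-2 .
\]
If all IMF steps after the first are omitted, the marginal error falls below $1/4$ within $C/\epsilon$ steps.
\end{theorem}

In particular, a bound that is polynomial in $R^2/\epsilon$ must grow at least like a power of $1/w$.

\appendix

\section{Discussion}

\textbf{Potential impact.} The results support the use of starting couplings with wrong marginals at noise levels where contraction estimates are uninformative. Theorems~\ref{thm:rate} and \ref{thm:errors} use the IMF step only through the preservation of marginals and Lemmas~\ref{lem:density}--\ref{lem:persist}. They therefore apply to any other refitting step with these properties, including one that changes between iterations.

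\textbf{Limitations.} We bound the marginal error and the distance to the Markovian projection. We do not bound the distance from the coupling to the SB. The supports must be bounded, and on coarse grids only finitely supported marginals are covered. The degrees of the polynomials for general weights are not optimized. Theorem~\ref{thm:errors} prevents a marginal error from growing, but does not assert that an inexact run removes it. Theorem~\ref{thm:many} is proved only for one intermediate time and in high dimension.

\section{Theoretical Analysis}\label{app:proofs}

The argument has four parts.

\textbf{1)} Appendix~\ref{app:imf} proves three properties of one IMF step.

\textbf{2)} Appendix~\ref{app:ipf} turns them into constraints on a sequence of cuts along a run.

\textbf{3)} Appendices~\ref{app:trace}--\ref{app:markov} choose the cuts and prove the upper bounds.

\textbf{4)} Appendices~\ref{app:two} and \ref{app:many} prove the lower bounds.

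\subsection{IMF step analysis}\label{app:imf}

Put $s=t/(1-t)$ and $U_s=X_t/(1-t)$. Under $T^\pi$ we have $U_s=X_0+sX_1+\sqrt\epsilon\,W_s$, where $W$ is a Brownian motion independent of the endpoints. The forward representation of $M^\pi$ started at $x$ takes the form
\begin{equation}\label{eq:U}
U_s=x+\int_0^sY_v\,dv+\sqrt\epsilon\,W_s,\qquad Y\text{ adapted},\quad|Y|\le R .
\end{equation}
In continuous time, $Y=m_t(X_t)$. On a grid, $Y$ is constant on each interval and is drawn afresh from $T^\pi(X_1\in\cdot\mid X_{t_n})$. The same description holds backward in time.

We use the following consequence of Girsanov's theorem and Jensen's inequality. Take a diffusion with bounded drift and volatility $\epsilon$ on an interval of length $\Delta$. Add an adapted drift of norm at most $\varkappa$, keeping the initial law. For any functional of the path, the density $f$ of its new law with respect to its old law satisfies
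\begin{equation}\label{eq:G}
\E f\log f\le\frac{\varkappa^2\Delta}{2\epsilon},\qquad
\E f^q\le\exp\Big(q(q-1)\frac{\varkappa^2\Delta}{2\epsilon}\Big)\quad(q\ge1\text{ or }q\le0),
\end{equation}
where expectations are under the old law.

\begin{lemma}[Density bounds]\label{lem:density}
There is $\Theta:\B^2\to[e^{-L},e^L]$ such that the forward and backward kernels of $\bar\pi$ are $\Theta(x,y)\pi_1(dy)$ and $\Theta(x,y)\pi_0(dx)$.
\end{lemma}

\begin{proof}
Let $t$ attain the minimum defining $L$, and let $\mathsf n=\mathcal N(0,\epsilon t(1-t)I)$. Let $f_x$ and $g_y$ be the $\mathsf n$-densities of $X_t$ for the forward process started at $x$ and the backward process started at $y$.

By \eqref{eq:U}, $U_s$ is the endpoint of a process started at $0$ with drift $Y+x/s$. Since $R^2(1+1/s)^2s/\epsilon=L/4$, \eqref{eq:G} gives $\mathsf n(f_x^q)\le e^{q(q-1)L/8}$ for $q\notin(0,1)$. The same holds for $g_y$ and, by convexity, for the marginal density $\varrho=\int f_x\,\pi_0(dx)$.

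The Markov property and Bayes' rule at time $t$ give the stated kernels with $\Theta(x,y)=\mathsf n(f_xg_y/\varrho)$. H\"older's inequality with exponents $3,3,3$ gives $\Theta\le e^{L/4}e^{L/4}e^{L/2}$. Jensen's inequality gives
\[
\log\Theta\ge\mathsf n(\log f_x+\log g_y-\log\varrho)\ge-\log\mathsf n(1/f_x)-\log\mathsf n(1/g_y)\ge-L/2.\qedhere
\]
\end{proof}

For Borel sets $A,B\subset\B$, define
\[
\leak_\pi(A,B)=\pi\big(\1_A(X_0)\ne\1_B(X_1)\big).
\]
From now on, let $\phi=h/8$ and $\tau=\min\{\phi w/8,\ w^2/(64J)\}$. Then $1/(\phi\tau^2)=2^{15}\cK$.

\begin{lemma}[A cut with a small leak does not split modes]\label{lem:mode}
If $\pi_0=\sum_iw_i\rho_i$ is a mixture of $h$-modes, then for all $A,B$,
\[
\sum_iw_i\min\{\rho_i(A),1-\rho_i(A)\}\le\leak_{\bar\pi}(A,B)/\phi .
\]
The symmetric statement holds for $\pi_1$ and $B$.
\end{lemma}

\begin{proof}
Let $u(x)$ be the probability that the forward process started at $x$ ends in $B$. We claim that $|u(x)-u(x')|\le1/2$ if $|x-x'|\le r$. This is trivial if $r=0$. Otherwise, \eqref{eq:U}, \eqref{eq:G} and Pinsker's inequality show that the law of $U_{s_*}$ started at $x$ is within $1/8$ of $\mathcal N(x,\epsilon s_*I)$ in total variation. The Gaussians centred at $x$ and $x'$ are within $r/(2\sqrt{\epsilon s_*})=1/4$ of each other. The Markov property proves the claim.

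Hence the definition of a mode applies to $S=\{u<1/4\}$ and $S'=\{u>3/4\}$. Put $\varepsilon_i=\rho_i(|\1_A-u|)$, so that $\sum_iw_i\varepsilon_i=\leak_{\bar\pi}(A,B)$. We have $|\1_A-u|\ge1/4$ on each of the sets $(S\cup S')^c$, $A\setminus S'$ and $A^c\setminus S$. Each therefore has $\rho_i$-mass at most $4\varepsilon_i$, and
\[
\min\{\rho_i(A),\rho_i(A^c)\}\le\min\{\rho_i(S'),\rho_i(S)\}+4\varepsilon_i\le8\varepsilon_i/h.\qedhere
\]
\end{proof}

\begin{lemma}[An IMF step creates no new cuts]\label{lem:persist}
For every coupling $\pi$ and all $A,B$,
\[
\leak_\pi(A,B)\le3\sqrt{J\leak_{\bar\pi}(A,B)} .
\]
\end{lemma}

\begin{proof}
We first choose times $0=t_0<\dots<t_J=1$ such that, for each $i$, the law of $(X_{t_i},X_{t_{i+1}})$ under $T^\pi$ has a density of $L^2$-norm at most $2$ with respect to its law under $M^\pi$.

On a grid, take the grid itself; the two laws then coincide. In continuous time, divide $t\in[0,1/2]$, that is $s\in[0,1]$, into $J/2$ intervals of equal $s$-length. On each interval the two processes have the same initial law, and the drifts of $U$ differ by at most $2R$. So \eqref{eq:G} gives $\E f^2\le e$. Treat $[1/2,1]$ in the same way, backward in time.

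Let $\ell=\leak_{\bar\pi}(A,B)$ and $u_i(x)=M^\pi(X_1\in B\mid X_{t_i}=x)$. Under $M^\pi$, the sequence $u_i(X_{t_i})$ is a martingale. Its increments $\Delta_i$ satisfy
\[
\sum_i\E_{M^\pi}\Delta_i^2=\E_{M^\pi}\big(\1_B(X_1)-u_0(X_0)\big)^2\le\ell,
\]
because $u_0(X_0)$ predicts $\1_B(X_1)$ in $L^2$ at least as well as $\1_A(X_0)$ does. By Cauchy--Schwarz, used twice,
\[
\E_\pi|\1_B(X_1)-u_0(X_0)|\le\sum_i\E_{T^\pi}|\Delta_i|\le2\sum_i(\E_{M^\pi}\Delta_i^2)^{1/2}\le2\sqrt{J\ell}.
\]
Finally, $\pi_0(|u_0-\1_A|)=\ell\le\sqrt{J\ell}$.
\end{proof}

\subsection{IPF step analysis}\label{app:ipf}

Consider a $\delta$-inexact run, allowing $\delta=0$. Define
\[
(\ma_k,\mb_k)=(\pi^k_1,p_1)\quad(k\text{ even}),\qquad(\ma_k,\mb_k)=(p_0,\pi^k_0)\quad(k\text{ odd}).
\]
Then $\eta_k=\TV(\ma_k,\mb_k)$. Of the two identities $\ma_{k+1}=\ma_kK_k$ and $\mb_{k+1}=\mb_kK_k$, one is exact and the other holds up to $\delta$ in total variation. The joint laws $\ma_k\otimes K_k$ and $\mb_k\otimes K_k$ are $\bar\pi^k$ and $\hat\pi^{k+1}$, in some order. Put $\ms_k=\ma_k+\mb_k$ and $\md_k=\mb_k-\ma_k$.

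Take any sequence of Borel sets $S_k\subset\B$. We view $S_k$ as a set of values of $X_1$ for even $k$, and of $X_0$ for odd $k$. Define
\[
z_k=(a_k,b_k)=(\ma_k(S_k),\mb_k(S_k)),\qquad s_k=a_k+b_k,\qquad d_k=b_k-a_k,
\]
\[
\ell_k=\ms_k\big(|K_k\1_{S_{k+1}}-\1_{S_k}|\big)\in[0,2].
\]
Thus $\ell_k$ is the sum of the leaks, under $\bar\pi^k$ and under $\hat\pi^{k+1}$, of the cut formed by $S_k$ and $S_{k+1}$.

We round $S_k$ to a family of modes. Let $I_k=\{i:\rho_i(S_k)>1/2\}$ and $v_k=\sum_{i\in I_k}w_i$, using the modes of $p_1$ for even $k$ and those of $p_0$ for odd $k$. The \emph{anchor} is
\[
z_k^*=(v_{k+1},v_{k+2})\quad(k\text{ even}),\qquad z^*_k=(v_{k+2},v_{k+1})\quad(k\text{ odd}).
\]
It depends only on $S_{k+1}$ and $S_{k+2}$. Define $s^*_k,d^*_k$ from $z^*_k$ as $s_k,d_k$ are defined from $z_k$.

\begin{lemma}[Motion of cuts]\label{lem:cuts}
For every sequence $(S_k)$ and every $k\ge0$:
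\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $|z_{k+1}-z_k|_1\le\ell_k+\delta$.
\item $|z_{k+1}-z^*_k|_1\le(\ell_k+\ell_{k+1})/\phi+\ell_{k+1}$.
\item If $\delta,\ell_k,\ell_{k+1},\ell_{k+2}\le\tau$, then $z^*_{k+1}=z^*_k$.
\item If $\delta=0$, then $\eta_{k+1}\le(1-e^{-L})\eta_k$ and $\ell_k+\ell_{k+1}\ge e^{-L}\min\{d_{k+1},e^{-L}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, take $k$ even. Part (i) follows from the definitions.

(ii) Lemma~\ref{lem:mode} gives $|a_{k+1}-v_{k+1}|\le\ell_k/\phi$ and $|b_{k+2}-v_{k+2}|\le\ell_{k+1}/\phi$. Also $|b_{k+1}-b_{k+2}|\le\ell_{k+1}$, since $\bar\pi^{k+1}$ couples $\mb_{k+1}$ with $\mb_{k+2}$.

(iii) The coupling $\pi^{k+2}$ has first marginal $p_0$. Its leak on $(S_{k+1},S_{k+2})$ is at most $\ell_{k+1}+\delta$. By Lemma~\ref{lem:persist}, its leak on $(S_{k+3},S_{k+2})$ is at most $3\sqrt{J\ell_{k+2}}$. Hence $p_0(S_{k+1}\triangle S_{k+3})\le2\tau+3\sqrt{J\tau}$.

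Suppose $i\in I_{k+1}\setminus I_{k+3}$. Multiply the inequality
\[
1\le\rho_i(S_{k+1}^c)+\rho_i(S_{k+3})+\rho_i(S_{k+1}\setminus S_{k+3})
\]
by $w_i$ and apply Lemma~\ref{lem:mode} to the first two terms. This gives $w\le2\tau/\phi+2\tau+3\sqrt{J\tau}<w$, a contradiction. The case $i\in I_{k+3}\setminus I_{k+1}$ is the same. So $v_{k+1}=v_{k+3}$.

(iv) By Lemma~\ref{lem:density}, $K_k(y,\cdot)\ge e^{-L}p_0$ for all $y$, which gives the contraction. The same lemma gives
\[
\ell_k\ge e^{-L}\min\{a_{k+1},1-a_{k+1}\},\qquad\ell_{k+1}\ge e^{-L}\min\{b_{k+1},1-b_{k+1}\}.
\]
The two minima add up to at least the distance from $d_{k+1}$ to $\mathbb Z$. It remains to note that $d_{k+1}\le\eta_{k+1}\le1-e^{-L}$.
\end{proof}

\subsection{Tracing a marginal error backward}\label{app:trace}

Fix $0<\beta\le1/4$ and $0<\gamma\le\phi\beta\tau^2/2100$. Set
\[
\Lambda=\log(1+2/\gamma),\qquad\kappa=\frac{\beta\tau^2}{100\Lambda},\qquad\lambda=\frac{\kappa\phi}{64}.
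\]
Throughout this subsection we assume $\delta\le\lambda\gamma$. In particular, $\delta\le\gamma\le\tau$.

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(x)=1/(|x|+\gamma)$. On $[-2,2]$ we have $|\psi'|\le\Lambda$ and $0\le\psi\le2\Lambda$. For $s\in[0,2]$, put
\[
G_k(s)=\beta(s-1)^2+\kappa\psi(s-s^*_k),\qquad\text{so that }|G_k'|\le1 .
\]
The quadratic term will pay for changes of the anchor. The second term detects small leaks near the anchor. Finally, put
\[
E_k=\ell_k+\ell_{k+1}+\gamma,\qquad V_k=d_k+G_k(s_k)-2\lambda\ell_k,\qquad x_k=V_k-d^*_k-G_k(s^*_k).
\]
Lemma~\ref{lem:cuts}(i),(ii) give $|z_k-z_k^*|_1\le2E_k/\phi$. Hence
\begin{equation}\label{eq:x}
|x_k|\le2|z_k-z_k^*|_1+2\lambda\ell_k\le5E_k/\phi .
\end{equation}

\begin{lemma}[Choice of the cuts]\label{lem:select}
For each $n$ there are sets $(S_k)$ with $d_n=\eta_n$ such that, for all $k<n$,
\begin{equation}\label{eq:V}
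V_{k+1}\le V_k-\lambda(E_k-4\gamma)-\tfrac\beta4\ell_k^2+2\kappa\Lambda\,\1\{z^*_{k+1}\ne z^*_k\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $S_n$ with $d_n=\eta_n$, and let $S_k=\emptyset$ for $k>n$. We proceed downward in $k$. Given the later sets, $G_k$ is already determined. Let $f=K_k\1_{S_{k+1}}$. The numbers $\tilde s=\ms_k(f)$ and $\tilde d=\md_k(f)$ are within $\delta$ of $s_{k+1}$ and $d_{k+1}$.

Let $S=\{f>u\}$, where $u$ is uniform on $(0,1)$. Put $\xi=\ms_k(S)-\tilde s$ and $\ell=\ms_k(|f-\1_S|)$. Since $\E\1_S=f$, we have $\E\xi=0$ and $\E\,\md_k(S)=\tilde d$. The level sets are nested, so for an independent copy $S'$ of $S$,
\[
\ell\le\E\big[\ms_k(S\triangle S')\mid S\big]=\E\big[|\ms_k(S)-\ms_k(S')|\mid S\big]\le|\xi|+\E|\xi| .
\]
By Taylor's formula, $G_k(\tilde s+\xi)\ge G_k(\tilde s)+G_k'(\tilde s)\xi+g(|\xi|)$, where
\[
g(x)=\beta x^2+\frac{\kappa x^2}{2(|\tilde s-s^*_k|+\gamma+x)} .
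\]
The function $g$ is increasing and convex on $[0,\infty)$, and $g(2x)\le4g(x)$. Hence $g(\ell)\le2g(|\xi|)+2g(\E|\xi|)$, and $\E g(\ell)\le4\E g(|\xi|)$. It follows that
\[
\E\big[\md_k(S)+G_k(\ms_k(S))-g(\ell)/4\big]\ge\tilde d+G_k(\tilde s).
\]
Let $S_k$ be a level set for which the bracket is at least the right-hand side. Then
\begin{equation}\label{eq:step}
d_{k+1}+G_k(s_{k+1})\le d_k+G_k(s_k)-g(\ell_k)/4+2\delta .
\end{equation}

Lemma~\ref{lem:cuts}(ii) gives $|\tilde s-s_k^*|+\gamma+\ell_k\le2E_k/\phi$. Therefore
\[
\frac{g(\ell_k)}4-\frac\beta4\ell_k^2\ge\frac{4\lambda\ell_k^2}{E_k}\ge\lambda(4\ell_k-E_k)=\lambda\big(E_k+2\ell_k-2\ell_{k+1}-2\gamma\big).
\]
Insert this into \eqref{eq:step}. The bounds $\delta\le\lambda\gamma$ and $G_{k+1}-G_k\le2\kappa\Lambda\,\1\{z^*_{k+1}\ne z^*_k\}$ then give \eqref{eq:V}.
\end{proof}

Call an index $k$ \emph{calm} if $\ell_k,\ell_{k+1},\ell_{k+2}\le\tau$. A \emph{calm run} is an interval $i,\dots,i'-1$ of calm indices. By Lemma~\ref{lem:cuts}(iii), the anchor is then constant on $i,\dots,i'$, and so is $V_k-x_k$.

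\begin{lemma}[Balance along the cuts]\label{lem:balance}
Take the sets of Lemma~\ref{lem:select}. Let $j\le n$, and let $Z$ be the number of indices in $[j,n)$ that are not calm. Then
\[
\eta_n\le d_j+2\beta-\beta\tau^2Z/25 .
\]
\end{lemma}

\begin{proof}
We first show that $V$ rises by at most $41\gamma/\phi$ over a calm run, whatever its length. By \eqref{eq:V}, $V$ decreases at each step of the run with $E_k>4\gamma$. If there are other steps, let $k_1$ and $k_2$ be the first and last of them. By \eqref{eq:x},
\[
V_{k_2}-V_{k_1}=x_{k_2}-x_{k_1}\le40\gamma/\phi .
\]
Step $k_2$ adds at most $4\lambda\gamma\le\gamma/\phi$. This proves the claim.

The interval $[j,n)$ splits into at most $Z+1$ calm runs and $Z$ other steps. Each of the latter adds at most $\gamma/\phi+2\kappa\Lambda-\beta\ell_k^2/4$. At least $(Z-2)/3$ of them have $\ell_k>\tau$. Since $42\gamma/\phi+2\kappa\Lambda\le\beta\tau^2/25$, we get
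\[
V_n-V_j\le\beta\tau^2\Big(\frac{Z+1}{25}-\frac{Z-2}{12}\Big)\le\beta\tau^2\Big(\frac14-\frac Z{25}\Big).
\]
To finish, use $V_n\ge\eta_n-4\lambda$ and $V_j\le d_j+\beta+2\kappa\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:errors}}

Take $\gamma=2\sqrt{\delta\log(3/\delta)}$ and $\beta=2100\gamma/(\phi\tau^2)$. If $\beta>1/4$, then $\eta_k\le4\beta$ holds trivially. Otherwise, $\gamma\ge\delta$ gives $\Lambda\le\log(3/\delta)$, so that
\[
\lambda\gamma=\frac{2100\,\gamma^2}{6400\,\Lambda}\ge\delta .
\]
Lemma~\ref{lem:balance} with $n=k$ now gives $\eta_k\le d_j+2\beta\le\eta_j+2\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}, first bound}

Let $\delta=0$ and $P_1=\cK^2(L+\log\cK)^2$. We show that for every $\eta\in(0,1/2]$, the error falls from at most $2\eta$ to at most $\eta$ within $CP_1/\eta$ steps. Since $\eta_k$ is nonincreasing, summing over dyadic $\eta$ then gives $\eta_k\le CP_1/k$.

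If $\eta\le e^{-L}$, the contraction in Lemma~\ref{lem:cuts}(iv) halves the error within $\lceil e^L\rceil\le2/\eta$ steps. So let $\eta>e^{-L}$. After shifting the index, and reversing time if necessary, we may suppose that $\eta_0\le2\eta$ and $\eta_n>\eta$. We must bound $n$.

Apply Appendix~\ref{app:trace} with
\[
\beta=\eta/4,\qquad\gamma=e^{-2L}\phi\beta\tau^2/2100,
\]
so that $\Lambda\le C(L+\log\cK)$. Lemma~\ref{lem:balance} has two consequences. First, the number of indices in $[0,n)$ that are not calm is $Z\le150/\tau^2$. Second, $d_j\ge\eta/2$ for every $j\le n$. By Lemma~\ref{lem:cuts}(iv), the latter gives $E_k\ge e^{-2L}/2\ge8\gamma$ for $k<n$.

Together with \eqref{eq:x}, this yields $|x_k|+\gamma\le6E_k/\phi$. At a calm index $k<n$, \eqref{eq:V} therefore gives
\[
x_{k+1}\le x_k-\lambda E_k/2\le x_k-\mu(|x_k|+\gamma),\qquad\mu=\lambda\phi/12\le1 .
\]
On the interval $[x_k-\mu(|x_k|+\gamma),x_k]$ we have $\psi''\ge1/(2(|x_k|+\gamma))$. Hence
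\[
\psi'(x_{k+1})\le\psi'(x_k)-\mu/2 .
\]
Throughout a calm run, and at the index just after it, \eqref{eq:x} gives $|x_k|\le15\tau/\phi\le2$, so $|\psi'(x_k)|\le\Lambda$. A calm run thus has at most $4\Lambda/\mu$ steps, and
\[
n\le Z+(Z+1)\frac{4\Lambda}\mu\le\frac{C\Lambda^2}{\eta\phi^2\tau^4}\le\frac{CP_1}\eta .
\]
This proves the first bound. \qed

\subsection{Proof of Theorem~\ref{thm:rate}, second bound}\label{app:sweep}

Let $\delta=0$. Consider the convex sets
\[
\Omega_k=\{(s,d):\ s=\ms_k(f),\ d\le\md_k(f)\text{ for some Borel }f:\B\to[0,1]\}\subset[0,2]\times\mathbb R .
\]
Replacing $f$ by $K_kf$ shows that $\Omega_{k+1}\subset\Omega_k$. We measure the area lost at each step with a weight concentrated near the possible anchors.

\textbf{Tangent segments.} For $|\theta|\le1/4$, apply Appendix~\ref{app:ipf} to the sets $S_k=\{d\md_k/d\ms_k>\theta\}$. Then
\[
H_k(\theta):=\max_f\,(\md_k-\theta\ms_k)(f)=d_k-\theta s_k,
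\]
and $H_k$ is convex with $H_k'=-s_k$ almost everywhere. The line $d=H_{k+1}(\theta)+\theta s$ supports $\Omega_{k+1}$ at $(s_{k+1},d_{k+1})$.

Let $f=K_k\1_{S_{k+1}}$. The functional $\md_k-\theta\ms_k$ equals $H_{k+1}(\theta)$ at $f$. It is at least as large at $\max\{f,\1_{S_k}\}$ and at $\min\{f,\1_{S_k}\}$. The $\ms_k$-integrals of these two functions lie on either side of $s_{k+1}$ and differ by $\ell_k$. So the line stays in $\Omega_k\setminus\operatorname{int}\Omega_{k+1}$ over an interval $\mathcal I_k(\theta)\ni s_{k+1}$ of length $\ell_k$.

For fixed $s$, the map $\theta\mapsto H_{k+1}(\theta)+\theta s$ is convex and Lipschitz, with derivative $s-s_{k+1}(\theta)$. Changing variables on its two monotone pieces gives, for every Borel $\Phi\ge0$,
\begin{equation}\label{eq:sweep}
\int\!\!\int_{\mathcal I_k(\theta)}\Phi\big(s,H_{k+1}(\theta)+\theta s\big)\,|s-s_{k+1}(\theta)|\,ds\,d\theta\le2\iint_{\Omega_k\setminus\Omega_{k+1}}\Phi .
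\end{equation}

\textbf{The weight.} Let
\[
\Phi(s,d)=\sum_{a,b}\big(|s-(a+b)|+|d-(b-a)|+e^{-2L}\big)^{-2},
\]
where $a$ and $b$ range over the distinct subset sums of the weights of $p_0$ and of $p_1$. An inverse square diverges only logarithmically in the plane, so $\iint_{[0,2]\times\mathbb R}\Phi\le Cn_0n_1L$.

Suppose that $\eta_{k+1}\ge e^{-L}$ and $|\theta|\le\eta_{k+1}/4$. The maximizing property of $S_{k+1}$ gives $d_{k+1}\ge\eta_{k+1}-2|\theta|\ge\eta_{k+1}/2$. By Lemma~\ref{lem:cuts}(iv),
\[
\ell:=\max\{\ell_k,\ell_{k+1}\}\ge e^{-2L}/4 .
\]
By Lemma~\ref{lem:cuts}(i),(ii), the segments over $\mathcal I_k(\theta)$ and $\mathcal I_{k+1}(\theta)$ lie within distance $C\ell/\phi$ of $(s_k^*,d_k^*)$. Hence $\Phi\ge c\phi^2/\ell^2$ on both. For the longer segment, the inner integral in \eqref{eq:sweep} is at least $(c\phi^2/\ell^2)\cdot\ell^2/4$.

Add \eqref{eq:sweep} for $k$ and $k+1$ to obtain
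\[
\phi^2\eta_{k+1}\le C\iint_{\Omega_k\setminus\Omega_{k+2}}\Phi\qquad\text{whenever }\eta_{k+1}\ge e^{-L}.
\]
The errors below $e^{-L}$ sum to at most $1$, by Lemma~\ref{lem:cuts}(iv). Thus $k\eta_k\le\sum_{j\ge1}\eta_j\le Cn_0n_1L/h^2$. \qed

\subsection{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

Let $c_\epsilon(x,y)=|x-y|^2/(2\epsilon)\le L$ and $F(\pi)=\pi(c_\epsilon)+\KL(\pi\|p_0\otimes p_1)\ge0$.

\textbf{IPF step.} Take $k$ even; the odd case is symmetric. With $\Theta$ from Lemma~\ref{lem:density}, put
\[
\chi(y)=\int\big(c_\epsilon(x,y)+\log\Theta(x,y)\big)\Theta(x,y)\,p_0(dx)\in[0,2L].
\]
Then $F(\pi^{k+1})=p_1(\chi)$ and $F(\bar\pi^k)=\pi^k_1(\chi)+\KL(\pi_1^k\|p_1)$. Hence
\[
F(\pi^{k+1})\le2L,\qquad F(\pi^{k+1})\le F(\bar\pi^k)+2L\eta_k .
\]

\textbf{IMF step.} Let $Q$ be the bridge mixture of the coupling proportional to $e^{-c_\epsilon}p_0\otimes p_1$. It is Markovian, since its finite-dimensional laws factor into heat kernels between consecutive times. We have the Pythagorean identity
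\[
\KL(T^\pi\|Q)=\KL(T^\pi\|M^\pi)+\KL(M^\pi\|Q).
\]
On a grid, this is the chain rule, because $T^\pi$ and $M^\pi$ agree on consecutive pairs. In continuous time, first restrict to $[0,t]$ with $t<1$. In the natural filtration, the drifts of $U$ under the three laws are bounded. They equal $\E[X_1\mid X_0,X_t]$, its conditional expectation $m_t(X_t)$, and another function of $X_t$. Girsanov's formula and orthogonality in $L^2$ give the identity on $[0,t]$. Then let $t\uparrow1$.

Up to the same additive constant, $\KL(T^\pi\|Q)$ equals $F(\pi)$ and $\KL(M^\pi\|Q)$ is at least $F(\bar\pi)$. So $\KL(T^\pi\|M^\pi)\le F(\pi)-F(\bar\pi)$ whenever $F(\pi)<\infty$. Combining the two steps,
\[
\sum_{k=n}^{2n-1}\KL\big(T^{\pi^k}\|M^{\pi^k}\big)\le2L+2L\sum_{k=n}^{2n-1}\eta_k\le2L(1+P).
\]
Choose the index of the smallest term. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

Here and in Appendix~\ref{app:many} we use a \emph{maximum principle}. In an exact run on finite supports, $\mb_{k+1}/\ma_{k+1}$ is a weighted average of values of $\mb_k/\ma_k$. The IPF steps rescale columns by this ratio and rows by its inverse. So if $\mb_0/\ma_0\in[1/q,q]$, all later ratios and all rescaling factors lie in $[1/q,q]$.

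Let $\omega=e^{-2\alpha}$. Consider the positive couplings on $\{\pm R\}^2$ with $\pi_{+-}\pi_{-+}=\omega^2\pi_{++}\pi_{--}$. They are the row and column rescalings of $e^{-c_\epsilon}$. Their bridge mixtures are Markovian, so $\bar\pi=\pi$ on this class.

(i) We use a nearly balanced $2\times2$ Sinkhorn instance, of the kind also used in \cite{lb}. Let $\eta=\alpha/(4k)\le1/4$, $p_0(R)=\frac12+\eta$ and $p_1(R)=\frac12$. Let $\pi^0$ flip the sign with probability $\omega/(1+\omega)$. Then $\pi_1^0(R)\in[\frac12,\frac12+\eta]$, so all rescaling factors are at most $e^{4\eta}$. The off-diagonal mass of $\pi^k$ is therefore at most $\omega e^{4\eta k}=e^{-\alpha}$. Hence $\eta=\TV(p_0,p_1)\le\eta_k+e^{-\alpha}$.

(ii) Let $a_*=\omega/(2+2\omega)\le\delta/8$. Let $\pi^k$ be the member of the class with $\pi_{+-}=a:=a_*+k\delta/4$ whose first marginal (for even $k$) or second marginal (for odd $k$) is uniform. Its entry $a'=\pi_{-+}$ solves $aa'=\omega^2(\frac12-a)(\frac12-a')$. Thus $a'\le a_*$ and $\eta_k=a-a'$, and $\pi^0$ is the SB.

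Suppose that $a\le\sqrt\delta/2\le1/4$. The exact update replaces $a$ by $a/(1+2\eta_k)\in[a-2a^2,a]$, and $a'$ by $a'/(1-2\eta_k)\le\delta/4$. Therefore
\[
\TV(\pi^{k+1},\hat\pi^{k+1})\le(2a^2+\delta/4)+\delta/4\le\delta .
\]
At the first $k$ with $a>\sqrt\delta/2$, we have $\eta_k\ge\sqrt\delta/2-\delta/8\ge\sqrt\delta/4$. Continue the run exactly from there. \qed

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

In this construction, IPF keeps amplifying the tiny mass sent from the source points to an underweighted target point. IMF passes that mass on to source points of smaller index before it can grow. At most one source point loses this protection per step.

\textbf{Construction.} Take orthonormal vectors $e_0,\dots,e_n$ and $e_{jl}$, $1\le j<l\le n$. The source points are $e_0,\dots,e_n$. The target points are $0$ and the $m=\binom n2$ points
\[
y_{jl}=e_l-e_j+\tfrac14e_{jl} .
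\]
Let $w=n^{-8}$. The nonzero entries of the starting coupling are
\[
\pi^0(e_0,0)=\tfrac13,\qquad\pi^0(e_j,y_{jl})=w,\qquad\pi^0(e_n,y_{jl})=\tfrac2{3m}-w .
\]
Let $p_0=\pi^0_0$, $p_1(0)=\frac23$ and $p_1(y_{jl})=\frac1{3m}$. By the maximum principle, all marginal ratios and rescaling factors lie in $[\frac12,2]$.

Put $\zeta=e^{-1/(4\epsilon)}=n^{-1/(4c)}$. Taking $c$ small makes $\zeta$ smaller than any fixed power of $1/n$ needed below.

\textbf{The IMF step.} For a pair $u=(x,y)$, let $g_u$ be the density of $\mathcal N(x+y,\epsilon I)$, the conditional law of $2X_{1/2}$. Then
\[
\bar\pi(x,y)=\sum_{u\in\text{row }x}\ \sum_{v\in\text{column }y}\Gamma(u,v),\qquad
\Gamma(u,v)=\int\frac{\pi_ug_u\,\pi_vg_v}{\sum_{u'}\pi_{u'}g_{u'}} .
\]
We have $\sum_v\Gamma(u,v)=\pi_u$. If the centres of $g_u$ and $g_v$ are at distance $\Delta$, then $\Gamma(u,v)\le\int\sqrt{g_ug_v}=\zeta^{\Delta^2/2}$.

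There are at most $n^3$ pairs, and distinct pairs have $\Delta\ge1/4$. So an IMF step changes each entry by at most $n^6\zeta^{1/32}\le n^{-12}$.

The pair $(e_l,0)$ has centre $e_l$. The pairs $(e_j,y_{jl})$, $j<l$, have centres $e_l+\frac14e_{jl}$. Every other centre is at distance at least $\sqrt2$ from $e_l$. Indeed, its projection on the span of $e_0,\dots,e_n$ is a different integer vector with coordinate sum $1$.

\textbf{Induction.} We claim that for $0\le k\le n-1$,
\begin{align}
\pi^k(e_l,0)&\le\zeta n^7\Big(\frac n{l-k}\Big)^{128}&&(k<l\le n),\label{eq:H1}\\
\Big|\log\frac{\pi^k(y_{jl}\mid e_j)}{\pi^0(y_{jl}\mid e_j)}\Big|&\le Ckn^{-4}&&(k<j<l\le n).\label{eq:H2}
\end{align}
Both hold for $k=0$. Assume that they hold at $k$. Row masses are within a factor $2$ of $p_0$, so for large $n$,
\begin{equation}\label{eq:masks}
w/4\le\pi^k(e_j,y_{jl})\le4w\qquad(k<j<l\le n).
\end{equation}
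If $k$ is even, the first marginal is $p_0$, and \eqref{eq:H1} gives
\begin{equation}\label{eq:stall}
\pi^k_1(0)\le\tfrac13+mw+\pi^k(e_n,0)\le\tfrac13+n^{-6}.
\end{equation}

\emph{Proof of \eqref{eq:H2} at $k+1$.} The IMF step preserves row masses and multiplies the entries in \eqref{eq:masks} by $1+O(n^{-4})$. For odd $k$, the row rescaling leaves the conditional laws unchanged.

Let $k$ be even. Each $\pi^k_1(y_{jl})$ is at most $\frac2{3m}$, by the maximum principle. By \eqref{eq:stall}, each is then at least $\frac2{3m}-n^{-6}$. So every column other than $0$ is multiplied by $\frac12(1+O(n^{-4}))$. In a row $j>k$, which has mass at least $w$, the entry in column $0$ is at most $2n^{-12}$ and is at most doubled. Hence the conditional probabilities in \eqref{eq:H2} change by a factor $1+O(n^{-4})$.

\emph{Proof of \eqref{eq:H1} at $k+1$.} Fix $i>k+1$. The sum for $\bar\pi^k(e_i,0)$ contains three kinds of terms.
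\begin{enumerate}[leftmargin=*]
\item Terms with $\Delta\ge\sqrt2$. Each is at most $\zeta$.
\item The term $u=v=(e_i,0)$. Keep only $u'=(e_{i-1},y_{i-1,i})$ in the denominator. Since $\int g_u^2/g_{u'}=\zeta^{-1/4}$, the bounds \eqref{eq:H1} and \eqref{eq:masks} give
\[
\Gamma(u,u)\le4n^8(\zeta n^{135})^2\zeta^{-1/4}\le\zeta .
\]
\item Terms with $u=(e_i,y_{il})$ and $v=(e_l,0)$, where $l>i$. Keep in the denominator the $l-k-1$ pairs $u_j=(e_j,y_{jl})$ with $k<j<l$. When $Z$ has density $g_v$, the variables $g_{u_j}(Z)$ are exchangeable. So \eqref{eq:masks} gives
\[
\Gamma(u,v)\le16\,\pi^k(e_l,0)\,\E\frac{g_{u_i}(Z)}{\sum_jg_{u_j}(Z)}=\frac{16\,\pi^k(e_l,0)}{l-k-1}\le\frac{32\,\pi^k(e_l,0)}{l-k}.
\]
\end{enumerate}
The IPF step at most doubles the entry. Hence, for $n\ge8$,
\[
\pi^{k+1}(e_i,0)\le4n^6\zeta+64\,\zeta n^7\sum_{l>i}\frac{n^{128}}{(l-k)^{129}}
\le\zeta n^7\Big[\frac4n+\frac12\Big(\frac n{i-k}\Big)^{128}\Big]
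\le\zeta n^7\Big(\frac n{i-k-1}\Big)^{128}.
\]
This completes the induction.

\textbf{Conclusion.} By \eqref{eq:stall}, $\eta_k\ge\frac13-n^{-6}\ge\frac14$ for even $k\le n-1$. Monotonicity of $\eta_k$ extends the bound to all $k\le n-2$.

Now suppose that only IPF steps follow $\pi^1$. Lemma~\ref{lem:density} gives $\KL(p_0\otimes p_1\|\pi^1)\le L=64/\epsilon$. An IPF step at endpoint $i$ lowers $\KL(p_0\otimes p_1\|\pi)$ by $\KL(p_i\|\pi_i)\ge2\TV(p_i,\pi_i)^2$, as in \cite{awr,leger}. So at most $8L$ of these steps start from a marginal error of $1/4$ or more. \qed

\end{document}
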